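# Radius-3 Weisfeiler-Lehman Refinement Detects Exactly the Cycles of Length at Most Nine

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 2-dimensional Weisfeiler-Lehman (2-WL) test counts $m$-cycles if and only if $m\le 7$. This range motivates the 2-WL graph convolution of Damke, Melnikov and Hüllermeier, which restricts the test to a neighborhood radius $r$. We show that cycle *detection* reaches further than counting: 2-WL detects 8-cycles and 9-cycles, and radius 3 suffices. For $r\le 3$, the localized test detects $m$-cycles if and only if $m\le 3r$. The same range holds for the convolution when its input consists of three tagged copies of each vertex.

## 1 Introduction

Rings in molecules and closed paths in social networks have made cycles a standard benchmark for the expressiveness of graph neural networks (GNNs). Message passing is bounded by the 1-dimensional Weisfeiler-Lehman test [11], which cannot even decide whether a graph contains a triangle. Damke, Melnikov and Hüllermeier [3] therefore base their 2-WL-GNN on the 2-dimensional test, restricted to vertex pairs at distance at most $r$. They define what it means to *detect* $m$-cycles, note that 2-WL does so for $m\le 7$, and ask how the power of their model depends on $r$.

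The number 7 comes from results about counting. Fürer [7] proved that 2-WL counts cycles up to length 6 but does not count 8-cycles. Arvind et al. [1] showed that it counts $m$-cycles exactly when $m\le 7$. Neuen [10] and Lanzinger and Barceló [8] later characterized all countable patterns. For the localized test, Zhou et al. [12] showed that counting ends at length 3 for $r=1$, at length 6 for $r=2$, and at length 7 for every $r\ge 3$.

Detection is less well understood. Arvind et al. [1] describe the patterns that 1-WL detects and observe that no fixed dimension detects cycles of all lengths. To our knowledge, no cycle longer than 7 was known to be detectable by 2-WL. The standard counterexamples to counting leave the question open, because both graphs in them contain the cycle.

We show that the range $m\le7$ can be improved to $m\le 9$, and that at radius 3 it can be improved no further.

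| Radius | Lengths counted [12] | Lengths detected (Corollary 5.4) |
|---|---|---|
| 1 | $m=3$ | $m=3$ |
| 2 | $m\le 6$ | $m\le 6$ |
| 3 | $m\le 7$ | $m\le 9$ |

Thus 2-WL does not determine how many 8-cycles or 9-cycles a graph has, but it always determines whether that number is zero.

Section 2 describes the localized test and its relation to the convolution. Section 3 gives the example that limits each radius and isolates the obstacle to counting. Section 4 proves a structure theorem for graphs that lack 8-cycles or 9-cycles. Section 5 uses it to remove the obstacle, and Section 6 lists what remains open.

## 2 Preliminaries

Graphs are finite, simple and undirected. We omit input features, since they can only help the test. Cycles need not be induced. We write $u\sim v$ for adjacency and $N(v)$ for the set of neighbors of $v$. An *apex* of an edge is a common neighbor of its ends.

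### 2.1 The Localized Weisfeiler-Lehman Test

**Definition 2.1.** Fix $r\ge1$, and call two vertices *near* if their distance is at most $r$. The *radius-$r$ test* colors all ordered near pairs. The color $\chi^{(0)}(u,v)$ records whether $u=v$ and whether $u\sim v$, and

$$\chi^{(t+1)}(u,v)=\Big(\chi^{(t)}(u,v),\ \{\!\{(\chi^{(t)}(u,w),\chi^{(t)}(w,v)) : w\text{ near both }u\text{ and }v\}\!\}\Big).$$

Let $\chi$ be the stable coloring on the disjoint union of $G$ and $H$. We write $G\simeq_r H$ if every color occurs equally often in both graphs.

This is the localization of [3], applied to ordered pairs. It is equivalent to the test $r$-DRFWL(2) of [12]. Dropping the nearness condition gives 2-WL, which is at least as discriminative [12].

The color $\chi(u,v)$ determines $\chi(v,u)$, $\chi(u,u)$, $\chi(v,v)$ and the multiset of pairs $(\chi(u,w),\chi(w,v))$. If $G\simeq_rH$, the two graphs therefore contain equally many triples of pairwise near vertices with any prescribed colors.

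**Definition 2.2** (following [3])**.** A test *detects* $m$-cycles if it distinguishes every graph that contains an $m$-cycle from every graph that does not.

### 2.2 The 2-WL Graph Convolution

A 2-WL-GNN [3] stores a row vector $h_{uv}$ for each unordered near pair. Initially, the pairs with $u=v$ carry vertex features, edges carry edge features, and all other pairs carry zero. A layer computes

$$h'_{uv}=\sigma\Big(h_{uv}W_{\mathrm L}+\sum_{w\text{ near }u,v}(h_{uv}W_{\mathrm F})\odot\sigma_\Gamma\big((h_{uw}+h_{wv})W_\Gamma\big)\Big),$$

where the activation functions can be chosen freely. A pooling layer combines the final vectors.

Refinement on unordered pairs can be coarser than on ordered pairs [9]. We restore the order with the $3\times3$ block device familiar from Jordan algebras. The *lift* $G^\triangle$ has vertices $(v,i)$ for $i\in\{1,2,3\}$, with the tag $i$ as a feature. Distinct vertices $(u,i)$ and $(v,j)$ are adjacent if $u=v$ or $u\sim v$, and a nonzero edge feature records which case applies. The lift preserves nearness and increases the cost of a layer by a constant factor.

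**Proposition 2.3.** *If $G\simeq_rH$, then no 2-WL-GNN of radius $r$ distinguishes $G$ from $H$, or $G^\triangle$ from $H^\triangle$. Otherwise some 2-WL-GNN of radius $r$ distinguishes $G^\triangle$ from $H^\triangle$.*

*Proof.* By induction, the vector of a pair after $t$ layers is a function of $\chi^{(t)}$ and, in the lift, of the two tags. This proves the first statement.

Let $\psi^{(t)}$ be the unordered refinement on the lifts. It starts from the input vectors and aggregates the unordered pairs $\{\!\{\psi^{(t)}(xz),\psi^{(t)}(zy)\}\!\}$. After one round, a color determines the tags of its two vertices. For $i\ne j$, the color $\psi^{(t+1)}$ of $\{(u,i),(v,j)\}$ determines $\chi^{(t)}(u,v)$. For the induction step, use the vertices $(w,k)$ with $k\notin\{i,j\}$. Their entries are recognized and ordered by the tag sets $\{i,k\}$ and $\{k,j\}$.

It remains to realize $\psi$ on two fixed graphs. Take $\sigma=\sigma_\Gamma=\exp$, and suppose that the current vectors represent the colors injectively. A layer with $W_{\mathrm F}=0$ maps $h$ to $(e^{k\langle h,\alpha\rangle})_{0\le k<M}$. For generic $\alpha$ and large $M$, the new vectors of distinct colors are linearly independent by Vandermonde's formula, and their first coordinate is 1.

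For generic $\beta$, the number $e^{\langle h+h',\beta\rangle}$ then identifies the unordered pair $\{\!\{h,h'\}\!\}$. A second layer, with $W_{\mathrm F}$ selecting the constant coordinate, computes enough power sums of these numbers to determine their multiset. It retains the old color through $W_{\mathrm L}$. Finally, sum pooling of linearly independent vectors determines the color counts. ∎

## 3 Limitations of a Bounded Radius

We begin with the example that bounds the detection range. Zhou et al. [12] use the case $m=3r+1$ to separate consecutive radii.

**Proposition 3.1.** *The radius-$r$ test does not detect $m$-cycles for any $m>3r$.*

*Proof.* Compare two disjoint $m$-cycles with one $2m$-cycle. Shortest paths between three pairwise near vertices form a closed walk of length at most $3r$, which cannot wind around a component. Hence coloring near pairs by their distance is stable, with the same multisets as on an infinite path. Every distance up to $r$ occurs equally often in both graphs, but only the first graph contains an $m$-cycle. ∎

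At radius 3, only the lengths 8 and 9 remain undecided. The next lemma identifies the information that is missing for counting them.

**Definition 3.2.** A *diamond* is a tuple $(a,b,c,d)$ with $c\ne d$ such that $ab,ac,ad,bc,bd$ are edges. The pair $cd$ may or may not be an edge. The *color* of the diamond is $\chi(c,d)$.

**Lemma 3.3.** *Suppose that $G\simeq_3H$ and that both graphs have equally many diamonds of each color. Then they have equally many $m$-cycles for every $m\le 9$.*

*Proof.* We use the homomorphism method of [1, 2, 5]. By Möbius inversion, the number of $m$-cycles in a graph $X$ is a fixed linear combination of homomorphism counts $\hom(F,X)$, where $F$ ranges over the loopless quotients of the $m$-cycle. Each such $F$ is connected and has at most nine edges.

Suppose that $F$ contains no subdivision of $K_4$. Then it has treewidth at most 2, so it is a spanning subgraph of a chordal graph $F^+$ without a 4-clique. We can choose $F^+$ block by block so that its edges join vertices at distance at most 3 in $F$.

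This is automatic in a block of diameter at most 3. Any other block contains a cycle of length at least 8, so it is an 8-cycle, a 9-cycle, or an 8-cycle with one chord. In the first two cases, we cut the cycle into three arcs of length at most 3, join the three cut points, and triangulate each arc. In the last case, we triangulate the two cycles through the chord, both of which have length at most 7.

Every homomorphism maps the edges of $F^+$ to near pairs. We evaluate $\hom(F,X)$ by summing out simplicial vertices of $F^+$ one at a time. Each step produces a function of the color of one pair or one vertex. Hence $\hom(F,G)=\hom(F,H)$.

Now suppose that $F$ contains a subdivision of $K_4$. Each of the four branch vertices has degree at least 3 and thus at least two preimages on the cycle. There is at most one further vertex, and it has degree at most 2. So $F$ consists of a diamond $(a,b,c,d)$, possibly the edge $cd$, and possibly one vertex whose neighbors lie in $\{c,d\}$.

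Consequently, $\hom(F,X)$ is the sum of a function of $\chi(c,d)$ over all tuples with the five diamond edges. The terms with $c=d$ form a sum over colored triangles, which agrees in $G$ and $H$. The remaining terms agree by assumption. ∎

## 4 Graphs Without 8-Cycles or 9-Cycles

This section is purely graph-theoretic. Its argument follows the longest-cycle method of Dirac [4], with triangles and 4-cycles used to obtain a cycle of an exact length.

**Definition 4.1.** Two distinct vertices are *linked* if they are adjacent or have at least two common neighbors. The *fans* of $v$ are the connected components of this relation on $N(v)$. A connected graph is *rich* if it has minimum degree at least 4, every edge has an apex, and every vertex has a single fan.

An *ear* of a vertex set $U$ is a path of length at least 2 whose ends are distinct vertices of $U$ and whose inner vertices lie outside $U$.

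**Lemma 4.2.** *In a rich graph, let $v\in U$ have neighbors both inside and outside $U$. Then an ear of length 2 starts at $v$, or ears of lengths 3 and 4 join $v$ to the same neighbor $u\in U$.*

*Proof.* There are linked neighbors $u\in U$ and $w\notin U$ of $v$. Assume that no ear of length 2 starts at $v$. Then $u\not\sim w$, so they have a common neighbor $t\neq v$, and $t\notin U$. An apex $p$ of $vw$ is not in $U$, since otherwise $vwp$ would be an ear. It is not $t$, since otherwise $vtu$ would be an ear. Thus $vwtu$ and $vpwtu$ are the required ears. ∎

For the rest of this section, fix $m\in\{8,9\}$ and a rich graph $Q$ without an $m$-cycle. Let $Z$ be a cycle of the largest length $\ell<m$. Then no cycle has a length in $\{\ell+1,\dots,m\}$. In particular, **every apex of an edge of an $\ell$-cycle lies on that cycle.**

Unless stated otherwise, ears are ears of $Z$. If $\ell=8$ and an ear of length 4 joins two opposite vertices of $Z$, we call these vertices *poles*.

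**Lemma 4.3.** *Let $u,v\in Z$ be at distance $j\geq1$ along $Z$.*

*(a) No ear of length $j+1$ joins $u$ and $v$.*

*(b) If ears of lengths 3 and 4 join $u$ and $v$, then they are opposite poles.*

*(c) The set of lengths of the ears joining $u$ and $v$ contains neither $\{2,4,5\}$ nor $\{2,3,5,6\}$.*

*(d) Let $j=4$, let $P_1,P_2$ be the two arcs of $Z$ between $u$ and $v$, and let $P_3$ be an ear of length 4 joining them. Then the vertices of each $P_i$ carry a $u$–$v$ path of length 3, and no edge joins inner vertices of different $P_i$.*

*Proof.* An ear as in (a) forms an $(\ell+1)$-cycle with the long arc.

We next show that, for $j\le2$, ears of lengths $j+2$ and $j+3$ cannot both join $u$ and $v$. If $\ell\le 6$, the first ear already yields a cycle of length $\ell+2\le 8$. Otherwise write the long arc as $x_0\dots x_k$ with $k=\ell-j\in\{5,6,7\}$, and take an apex of $x_ix_{i+1}$ for $i=\lfloor (k-1)/2\rfloor$.

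- If the apex lies on the long arc, it is at most three steps from this edge. It therefore gives a chord that skips one or two vertices of the arc.
- Otherwise $j=2$, $k\le 6$, $i=2$, and the apex is the inner vertex $y$ of the short arc. Then $x_0x_1x_2yx_k$ has length 4.

In both cases the vertices of $Z$ carry a $u$–$v$ path of length $k-1$ or $k-2$. One of the two ears closes it to an $(\ell+1)$-cycle, a contradiction.

Since $j\le4$, this observation and (a) prove (b) and exclude $\{2,4,5\}$. For $\{2,3,5,6\}$, part (a) forces $j=3$. The short arc then yields both an 8-cycle and a 9-cycle. This proves (c).

In (d), we have $\ell=8$ and $m=9$, and any two of the three paths form an 8-cycle. Hence every apex of an edge of $P_i$ lies on $P_i$. On a path $up_1p_2p_3v$, an apex of $p_1p_2$ supplies one of the chords $up_2$, $p_1p_3$, $p_2v$. This gives the path of length 3.

Suppose that $p_i\sim q_k$, where $uq_1q_2q_3v$ is another of the three paths. This edge gives $u$–$v$ paths of lengths $5\pm(i-k)$. If $|i-k|=2$, we may assume that the edge is $p_1q_3$. An apex of $p_2p_3$ is $u$, $p_1$ or $v$, which gives, respectively, the path

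$$up_3p_2p_1q_3v,\qquad uq_1q_2q_3p_1p_3v,\qquad uq_1q_2q_3p_1p_2v.$$

In every case we have a $u$–$v$ path of length 5 or 6 that avoids the interior of the third path. It closes to a 9-cycle, a contradiction. ∎

**Lemma 4.4.** *Let $D$ be a component of $Q-Z$ with at least two vertices. Every $u\in Z$ with a neighbor in $D$ is a pole, joined to its opposite by an ear of length 4 through $D$.*

*Proof.* Apply Lemma 4.2 at $u$ to the complement of $D$. Its second alternative is settled by Lemma 4.3(b). It therefore suffices to prove the following claim: if $w\in D$ has at least two neighbors on $Z$, then it has exactly two, and they are opposite poles joined by an ear of length 4 through $D$.

Let $w$ be a counterexample. Call a path from $w$ to $Z$ with inner vertices in $D$ a *leg*. No vertex $s\in Z$ is reached by legs of both lengths 2 and 3. Otherwise Lemma 4.3(b) would apply to $s$ and each neighbor of $w$ in $Z\setminus\{s\}$, and $w$ would satisfy the claim.

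Apply Lemma 4.2 at $w$ to $Z\cup\{w\}$. Its second alternative, combined with another neighbor of $w$ on $Z$, gives ears of lengths 2, 4 and 5. This is impossible, so there is a leg $ww's$. An apex of $ww'$ outside $Z$ would give a leg of length 3 to $s$. Hence all apexes of $ww'$ lie on $Z$. Let $q$ be one of them.

We show that $w$ is the only neighbor of $w'$ in $D$. If it is not, apply Lemma 4.2 at $w'$ to $U=Z\cup\{w,w'\}$.

- Suppose that $w'w''s'$ is an ear of $U$. We have $s'\ne w$, since $w''$ is not an apex of $ww'$. We also have $s'\neq q$, since otherwise legs of lengths 2 and 3 reach $q$. The ears $qw'w''s'$ and $qww'w''s'$ show that $q$ and $s'$ are opposite poles. By Lemma 4.3(d), all neighbors of $w$ on $Z$ lie in $\{q,s'\}$. So $w$ satisfies the claim, a contradiction.
- Suppose that an edge $w'u'$ with $u'\in U$ can be replaced by ears of $U$ of lengths 3 and 4. If $u'\notin\{w,q\}$, the ear $qw'u'$ yields the lengths 2, 4 and 5. Otherwise choose a neighbor $v\ne q$ of $w$ on $Z$. The ears $vwq$ and $vww'q$ then yield the lengths 2, 3, 5 and 6. Both cases contradict Lemma 4.3(c).

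Thus $w'$ has at least three neighbors on $Z$ and is itself a counterexample. Repeating the argument for $w'$, whose only neighbor in $D$ is $w$, shows that $w$ also has at least three neighbors on $Z$.

Write $Z=v_0\dots v_{\ell-1}$ with $v_0=q$. By Lemma 4.3(a), the other neighbors of $w$ on $Z$ are at least three steps from $v_0$, and no two of them are consecutive. The same holds for $w'$. Hence $\ell=8$, and both $w$ and $w'$ are adjacent to $v_3$ and $v_5$. The ear $v_3ww'v_5$ contradicts Lemma 4.3(a). ∎

**Proposition 4.5.** *Let $m\in\{8,9\}$. A rich graph $Q$ without an $m$-cycle has one of the following forms.*

1. *It has at most eight vertices.*
2. *It has four vertices, called hubs, that are adjacent to all non-hubs, and the non-hubs are independent.*
3. *It has two hubs that are adjacent to all non-hubs, and the non-hubs induce disjoint triangles.*

*Proof.* Assume that $Q$ has at least nine vertices, so that $Q-Z$ is nonempty.

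Suppose first that $Q-Z$ has an isolated vertex $w$. It has at least four neighbors on $Z$, no two of them consecutive. So $\ell=8$, and we can number $Z$ so that they are the even vertices $v_0,v_2,v_4,v_6$. The odd vertices are independent: for even $i$ and $k$, an edge $v_{i+1}v_{k+1}$ would give the 9-cycle

$$v_i\,w\,v_k\,v_{k-1}\dots v_{i+1}\,v_{k+1}\dots v_i.$$

The vertices of $Z$ span a triangle, so the even vertices are not independent. Consequently, no isolated vertex of $Q-Z$ is adjacent to an odd vertex.

The vertices $v_1,v_5$ are not poles, because the path $v_1v_0wv_2v_3v_4v_5$ would close to a 9-cycle by Lemma 4.3(d). The same holds for $v_3,v_7$. By Lemma 4.4, odd vertices have no neighbors outside $Z$, so each is adjacent to all four even vertices. By Lemma 4.3(d), these chords exclude even poles as well. Hence all components of $Q-Z$ are single vertices, and $Q$ has form 2.

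Now suppose that $Q-Z$ has no isolated vertex. By Lemma 4.4, poles exist, and all neighbors of a non-pole of $Z$ lie on $Z$. By Lemma 4.3(d), they lie on the arc between the two poles that enclose it. This arc must therefore have at least five vertices.

If there were two pairs of poles, every vertex of $Z$ would thus be a pole. Then $Z$ would have no chord, although its edges have apexes on $Z$. So there is exactly one pair of poles $u,v$. The degree bound forces the interior of each arc to be a triangle that is joined to $u$ and $v$ and has no other neighbors.

Every component of $Q-Z$ contains the interior of an ear of length 4 from $u$ to $v$. Replace one arc of $Z$ by this ear. The vertices $u,v$ are poles of the new cycle, and $Q$ does not have form 2 because $Q-\{u,v\}$ is disconnected. The preceding argument therefore applies to the new cycle and shows that the component is also such a triangle. Hence $Q$ has form 3. ∎

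## 5 Detecting 8-Cycles and 9-Cycles

Throughout this section, let $G\simeq_3H$. We first delete edges whose diamonds the test can count. We then show that, if $G$ lacks 8-cycles or 9-cycles, the remaining edges split into the graphs of Proposition 4.5.

Let $R$ be a set of edge colors that is closed under reversal. It selects spanning subgraphs $G_R$ and $H_R$. Adjacency, apexes, links, fans and diamonds now refer to these subgraphs, while $\chi$ and nearness remain those of $G$ and $H$. The color of a pair determines whether it is linked. Let $\Delta_R(\gamma)$ be the number of diamonds of color $\gamma$ in $H_R$ minus the number in $G_R$.

**Lemma 5.1.** *There is a set $R$ such that every edge has an apex, every fan has at least four vertices, and $\Delta_R$ is the same as for the set of all edge colors.*

*Proof.* We start with all edge colors and delete colors repeatedly. Edges without an apex lie in no diamond and can be deleted. So assume that every edge has an apex, and call a fan *small* if it has at most three vertices. A small fan induces an edge, a path on three vertices or a triangle, and its vertices are pairwise linked.

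*Smallness is determined by colors.* The color $\chi(v,w)$ determines how many neighbors $u$ of $v$ with a given color $\chi(v,u)$ are linked to $w$, and how many are adjacent to $w$. It therefore determines the set of colors $\chi(v,u)$ in the fan containing $w$. This fan is small exactly in the following two cases:

- each of its vertices is linked to exactly one other;
- each is linked to exactly two others, and some vertex is adjacent to two others.

In the second case, the two neighbors of that vertex are linked, which closes the fan. Both conditions are determined by $\chi(v,w)$.

Delete every edge $vw$ for which $w$ lies in a small fan of $v$ or vice versa. The neighbors of a vertex along the five edges of a diamond lie in one fan. Call the vertex *small* in that diamond if this fan is small. The diamonds that disappear are exactly those with a small vertex. We count them using *wedges* $(a,c,d)$, where $c\ne d$ are neighbors of $a$. Both graphs have equally many wedges with any prescribed colors.

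*The vertex $a$ is small.* The colors of a wedge determine whether $c$ and $d$ lie in a common fan of $a$ with exactly three vertices. If they do, let $b$ be the third vertex. The color $\chi(a,c)$ determines the multiset of pairs $(\chi(a,u),\chi(u,c))$ for $u\in\{b,d\}$. Removing the entry of $d$ gives $\chi(a,b)$ and $\chi(b,c)$, and $\chi(b,d)$ is obtained in the same way. So both graphs have equally many diamonds in which $a$ is small, even when all six pair colors are prescribed. The same holds for $b$.

*The vertex $c$ is small.* Consider a wedge in which $a$ lies in a small fan $F$ of $c$. Every other common neighbor of $c$ and $d$ is linked to $a$ and hence lies in $F$. If $a$ is adjacent to the rest of $F$, each of them completes the wedge to a diamond.

Otherwise $F$ is a path with end $a$, and only its center can complete the wedge. It does so exactly when $c$ and $d$ have a common neighbor $u$ for which $cu$ has two apexes. In both cases, the colors of the wedge determine the number of completions. They also determine whether $d$ is small. By symmetry and inclusion–exclusion, both graphs have equally many diamonds of each color in which $c$ or $d$ is small.

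The diamonds counted in both steps also agree in number, since the first step prescribes all six colors. Hence the deletion preserves $\Delta_R$. We repeat until no edge is deleted. ∎

Fix such a set $R$. A *cell* is a maximal set of at least two pairwise linked vertices.

**Lemma 5.2.** *Suppose that $G$ has no $m$-cycle for some $m\in\{8,9\}$. Then every linked pair in $G_R$ or $H_R$ lies in exactly one cell. Every cell of $G_R$ induces a rich graph of one of the forms in Proposition 4.5.*

*Proof.* Split each vertex of $G_R$ into one copy per fan, and give each copy the edges leading into its fan. Triangles and 4-cycles survive this operation, so every component of the split graph is rich.

Two copies of the same vertex are at distance at least 5. A shorter path between them would project to a triangle or a 4-cycle, and these remain closed. Cycles of length at most 9 therefore project to cycles, and Proposition 4.5 applies to every component.

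In each of its three forms, any two vertices are linked. So every component projects injectively to a subgraph of $G_R$, which we call a *piece*. Every linked pair lies in a piece. Two pieces share at most one vertex, since otherwise a triangle or a 4-cycle would use edges of both.

*Path lengths within a piece.* The lengths of the paths between two vertices $u,v$ of a piece include $\{2,3\}$ or $\{1,2,4\}$. To see this, let $p$ be a common neighbor and suppose that no path has length 3. The apex of $up$ must then be $v$, so $u\sim v$. A neighbor $q\notin\{u,v\}$ of $p$ is adjacent to neither $u$ nor $v$. Since $q$ and $v$ are linked, they have a common neighbor $s\ne p$, and $upqsv$ has length 4.

*Rings of pieces.* A $k$-ring consists of distinct pieces $Q_1,\dots,Q_k$ and distinct vertices $u_1,\dots,u_k$ with $u_i,u_{i+1}\in Q_i$, cyclically. Suppose that there is a ring with $k\in\{3,4\}$, and choose $k$ minimal. Its pieces meet only in the vertices $u_i$, so paths in them combine to cycles. The available lengths give

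- for $k=3$: $\ 8=2+3+3$ or $4+2+2$, and $9=3+3+3$, $4+3+2$ or $4+4+1$;
- for $k=4$: $\ 8=2+2+2+2$, and $9=3+2+2+2$ or $4+2+2+1$.

So no such ring exists. It follows that the cells of $G_R$ are exactly the vertex sets of the pieces, and that $G_R$ has the following property:

$$\text{Two distinct vertices that are both linked to the same two vertices are linked.}\tag{$*$}$$

For near pairs, $(*)$ is a statement about colors. Hence it holds for all near pairs in $H_R$.

Now let $u,v$ be linked in $H_R$, and let $w\ne w'$ be linked to both. We must show that $w$ and $w'$ are linked, and by $(*)$ it suffices that they are near. This is clear if $w\sim u$.

Otherwise choose a common neighbor $p\ne v$ of $w$ and $u$. We may assume that $p\ne w'$. The vertices $p,v$ are near and both linked to $w,u$, so they are linked. Next, $p,w'$ are near and both linked to $u,v$, so they are linked. Since $w\sim p$, the vertices $w,w'$ are near. ∎

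The last step uses the fact that color classes of size at most three hide nothing from 2-WL, a phenomenon known from work on small color classes [6]. We prove the form of it that we need.

**Theorem 5.3.** *Let $G\simeq_3H$, and suppose that $G$ has no $m$-cycle for some $m\in\{8,9\}$. Then $G$ and $H$ have equally many diamonds of each color.*

*Proof.* By Lemma 5.1, it suffices to show that $\Delta_R=0$. An ordered edge $(a,b)$ with $p$ apexes extends to $p(p-1)$ diamonds, so $\sum_\gamma\Delta_R(\gamma)=0$. Assume for a contradiction that $\Delta_R(\gamma)>0$ for some $\gamma$.

Every diamond lies in one cell. Define the *type* of a vertex $v$ in a cell $K$ as the multiset of colors $\chi(v,w)$ for $w\in K\setminus\{v\}$. For distinct $u,v\in K$, the cell consists of $u$, $v$ and all vertices linked to both. Hence $\chi(u,v)$ determines the types of $u$ and $v$, as well as the numbers of vertices of each type and of colored pairs and triples in $K$.

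Call two cells *similar* if they share the color of a pair of distinct vertices. By the above, this is an equivalence relation. Each class has equally many cells in both graphs, because the color counts agree.

There are thus similar cells $K$ in $G_R$ and $K'$ in $H_R$, and types $A,B,C,D$, such that $K$ has fewer diamonds $(a,b,c,d)$ of color $\gamma$ with these types than $K'$. Consequently, some wedge $(a,c,d)$ in $K$ has fewer completions $b$ of type $B$ than an equally colored wedge in $K'$, say by $s>0$.

Classify the vertices of type $B$ outside each wedge by their adjacency to its three vertices. The number that satisfy any chosen set of at most two adjacency conditions is determined by the colors of the wedge. By inclusion–exclusion, each of the three classes with exactly two adjacencies is larger by $s$ in $K$, and so is the class with none. Therefore $K$ contains four further vertices $x,y,z,o$ of type $B$ whose neighbors in $\{a,c,d\}$ are

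$$x:\{a,c\},\qquad y:\{a,d\},\qquad z:\{c,d\},\qquad o:\emptyset .$$

The same argument applies to the other three positions, with $\chi(c,d)=\gamma$ as the condition on the pair $cd$. So each of the types $A,B,C,D$ occurs at least four times in $K$. We now exclude the three forms of Proposition 4.5.

*Form 2.* If $o$ is a non-hub, then its non-neighbors $a,c$ are non-hubs, although $a\sim c$. If $o$ is a hub, then $a,c,d$ are the other hubs. In that case $x$ is a non-hub and hence adjacent to $d$. Both cases are contradictory.

*Form 3.* The vertex $o$ has three non-neighbors $a,c,d$, so none of these four vertices is a hub. Then $a,c,d$ form one of the triangles. Thus $x$ is a hub and adjacent to $d$, a contradiction.

*Form 1.* Since $o$ has degree at least 4, the cell has an eighth vertex $e$, and $N(o)=\{x,y,z,e\}$ in $K$. Vertices of the same type have equally many neighbors of each type and lie in equally many triangles of $K$.

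If one of $a,c,d$ is not of type $B$, its type class is $\{a,c,d,e\}$. This is impossible, because $x$ has at least two neighbors in that class and $o$ has one. If only $e$ is not of type $B$, the other seven vertices induce a 3-regular graph, which is also impossible.

So $K$ is 4-regular, and every vertex lies in the same number $t$ of triangles. As $8t/3$ is an integer, 3 divides $t$. The set $N(a)=\{c,d,x,y\}$ contains the edges $cx,dy$ and the non-edges $dx,cy$. Thus $t=3$, and exactly one of $cd$ and $xy$ is an edge.

- If $c\sim d$, then $a,c,d$ already have degree 4, so $N(e)=\{x,y,z,o\}$. Then $N(x)=\{a,c,o,e\}$ spans only two edges.
- If $x\sim y$, then $N(x)=\{a,c,o,y\}$ and $N(c)=\{a,x,z,e\}$. Neither $a$ nor $x$ is adjacent to $z$ or $e$, so $N(c)$ spans at most two edges.

Both cases contradict $t=3$. ∎

**Corollary 5.4.** *For $r\in\{1,2,3\}$ and $m\ge3$, the radius-$r$ test detects $m$-cycles if and only if $m\le 3r$. The same holds for the family of radius-$r$ 2-WL-GNNs on lifted inputs.*

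*Proof.* Proposition 3.1 covers $m>3r$. The radius-1 test counts triangles, and the radius-2 test counts all cycles up to length 6 [12]. The radius-3 test counts all cycles up to length 7 [12].

Let $m\in\{8,9\}$, let $G\simeq_3H$, and suppose that $G$ has no $m$-cycle. By Theorem 5.3 and Lemma 3.3, the graph $H$ has equally many $m$-cycles, namely none. The statement about networks follows from Proposition 2.3. ∎

**Corollary 5.5.** *2-WL detects 8-cycles and 9-cycles, although it counts neither. If $G$ has no 8-cycle or no 9-cycle, then every graph that is 2-WL-equivalent to $G$ has the same number of 4-cliques as $G$, and the same number of $m$-cycles for each $m\le9$.*

*Proof.* Equivalence under 2-WL implies $\simeq_3$, and the failure of counting is proved in [1, 7]. Ordered 4-cliques are the diamonds whose color is an edge color. The remaining claims follow from Theorem 5.3 and Lemma 3.3. ∎

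## 6 Conclusion

We determined the cycle detection range of localized 2-WL for all radii up to 3. At radius 3 it ends at length 9, two beyond the counting range of full 2-WL. The reason is that 2-WL can miscount 8-cycles or 9-cycles only in graphs that contain cycles of both lengths.

Two questions remain open. First, we do not know the exact range for $r\ge4$ or for full 2-WL, which fails for some lengths [1]. Length 10 is the first undecided case, and its obstacles are no longer confined to diamonds. Second, our positive result reaches the convolution of [3] through the lift $G^\triangle$. We have not shown that the convolution detects 8-cycles and 9-cycles on the unmodified input.

## References

[1] V. Arvind, F. Fuhlbrück, J. Köbler, O. Verbitsky. On Weisfeiler-Leman invariance: Subgraph counts and related graph properties. *Journal of Computer and System Sciences*, 2020. arXiv:1811.04801.

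[2] R. Curticapean, H. Dell, D. Marx. Homomorphisms are a good basis for counting small subgraphs. *STOC*, 2017.

[3] C. Damke, V. Melnikov, E. Hüllermeier. A novel higher-order Weisfeiler-Lehman graph convolution.  2020. arXiv:2007.00346.

[4] G. A. Dirac. Some theorems on abstract graphs. *Proceedings of the London Mathematical Society*, 1952.

[5] Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *Journal of Graph Theory*, 2010.

[6] F. Fuhlbrück, J. Köbler, O. Verbitsky. Identifiability of graphs with small color classes by the Weisfeiler-Leman algorithm. 2019. arXiv:1907.02892.

[7] M. Fürer. On the combinatorial power of the Weisfeiler-Lehman algorithm. *CIAC*, 2017. arXiv:1704.01023.

[8] M. Lanzinger, P. Barceló. On the power of the Weisfeiler-Leman test for graph motif parameters. *ICLR*, 2024.

[9] M. Muzychuk, S. Reichard, M. Klin. On Jordan schemes. 2019. arXiv:1912.04551.

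[10] D. Neuen. Homomorphism-distinguishing closedness for bounded treewidth. *STACS*, 2024.

[11] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

[12] J. Zhou, J. Feng, X. Wang, M. Zhang. Distance-restricted folklore Weisfeiler-Leman GNNs with provable cycle counting power. *NeurIPS*, 2023. arXiv:2309.04941.
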